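# REPLAY METHODS FOR LARGE STRONGLY CONVEX SUMS: BEATING $\sqrt\kappa$ WITH ONE GRADIENT PER BLOCK PER CYCLE AND NEARLY LINEAR STORAGE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid incremental gradient methods store a few vectors and evaluate one gradient per data block per cycle. They converge linearly because they gradually turn into batch methods, which in high dimension need order $\sqrt\kappa$ cycles for condition number $\kappa$. We show that nearly the same resources allow a polynomially faster rate. For a strongly convex average of $m\ge C\kappa$ smooth convex blocks in dimension $n\ge\kappa^{1/5}$, we give a randomized method that stores $O(n)$ words of logarithmic length and reaches relative accuracy $\epsilon$ in $O(\kappa^{2/5}\log^2\kappa\,\log(1/\epsilon))$ cycles. The method shuffles the blocks occasionally, rereads a random source that is not counted as storage, and uses unrestricted computation between evaluations. A variant with polynomial work per step has exponent $3/7$. If the cost has a Lipschitz Hessian, $m\ge C\kappa^2\log\kappa$, and $n\ge\kappa$, the ultimate cost falls to $O(\log^2\kappa)$ cycles per halving of the error. We also prove that, for the general problem in high dimension, no method of this kind with nearly linear storage has an exponent below $1/3$.

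**Key words.** incremental gradient methods, variance reduction, storage complexity, randomized smoothing, lower bounds

**AMS subject classifications.** 90C25, 90C60, 65K05, 68Q17

## 1. Introduction.

This paper concerns the problem

$$\text{minimize}\quad f(x)=\frac1m\sum_{i=1}^m f_i(x)\qquad\text{subject to}\quad x\in\Re^n. \tag{1}$$

Each *data block* $f_i$ is convex with an $L$-Lipschitz gradient, and $f$ is strongly convex with modulus $\mu$. We write $\kappa=L/\mu\ge2$ and denote the optimal value by $f^*$. We assume that $L$ and $\mu$ are known, together with bounds

$$f(0)-f^*\le\Delta_0,\qquad \|\nabla f_i(0)\|\le\sigma,\quad i=1,\dots,m. \tag{2}$$

Norms are Euclidean, a prime denotes transposition, and logarithms are natural. The letters $C,c$ denote positive universal constants that may change from line to line.

The incremental gradient method, known as LMS for linear least squares, passes through the blocks in cycles and takes a step along each block gradient. Far from the solution, one cycle can do the work of many steepest descent iterations. Near the solution the block gradients disagree, and a constant stepsize produces an oscillation [Luo91]. Bertsekas [Ber97] sought to combine the early speed of LMS with linear convergence at essentially no extra storage or overhead. His hybrid method does so by gradually becoming steepest descent, as do the growing batch methods of [FrS12]. The advantage of incrementalism is therefore lost in the limit.

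Later methods keep this advantage, but they pay for it in one of two ways. The aggregated gradient methods [BHG07], [LSB12], [DBL14] store a table of $m$ gradients. The SVRG method [JoZ13] and its shuffled versions [Sha16], [YYS17], [MSR21] evaluate a block at two points during one visit. When $m\ge\kappa$, randomly sampled methods of either type need only $O(\log(\Delta_0/\epsilon))$ cycles' worth of gradients.

If neither price is paid, the best ultimate rate that we know of is $O(\sqrt\kappa\log(\Delta_0/\epsilon))$ cycles. This is the rate of Nesterov's batch method, and in high dimension no method based on full gradients can improve it [NeY83], [Nes04]. We ask whether incrementalism can improve it within essentially the resources of [Ber97].

To make the question precise, define a *cyclic method with storage $S$* as follows. It runs for a fixed number of cycles of $m$ steps, and between steps it retains a string of $S$ bits. At each step it selects an index $i$ and a point $x$, receives $\nabla f_i(x)$, and uses this vector to rewrite the string. Its rules, including the rule for its output, are arbitrary measurable functions. They may depend on the string, on the step number, and on a read-only random source that is independent of the data. Whatever vectors it receives, the method must select each index exactly once per cycle.

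Our methods exploit the fact that the oscillation can be reproduced by running through the blocks again in the same order.

*Example 1.* Let $f_i(x)=\frac12x'Q_ix-c_i'x$, and let $u$ be the current point. Use one cycle to compute $G=\nabla f(u)$. Starting from $w_0=\tilde w_0=0$, use one cycle for each of the recursions

$$w_i=w_{i-1}-\alpha\nabla f_i(u+w_{i-1}),\qquad \tilde w_i=\tilde w_{i-1}-\alpha\nabla f_i(u+\tilde w_{i-1})-\alpha G .$$

Both sequences oscillate, but their difference $\delta_i=\tilde w_i-w_i$ satisfies

$$\delta_i=\delta_{i-1}-\alpha(Q_i\delta_{i-1}+G).$$

This is the SVRG recursion. Thus three cycles produce its last iterate $u+\delta_m$ without a table and without a second evaluation at any visit.

For nonquadratic blocks the example breaks down. The gradients are evaluated at distance about $\|w_i\|$ from the points of interest, and this distance does not shrink as $u$ approaches the solution. Our remedy is to subtract from both evaluation points the same random rounding of $w_i$, accurate to within a small radius $\rho$. Storing these roundings would again require a table. However, the second run already holds $\tilde w_i$, which is close to $w_i$. *It needs only about $n\|\delta_i\|^2/\rho^2$ additional bits to identify the rounding exactly.* When $\|\delta_i\|$ is much smaller than $\rho$, the information for many steps fits in the space of one vector.

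In section 2 we develop this idea into a class of *replay methods*. For $m\ge C\kappa$ and $n\ge\kappa^{1/5}$, and with nearly linear storage, they reduce the exponent of $\kappa$ from $1/2$ to $2/5$, or to $3/7$ with polynomial work per step. With a Lipschitz Hessian and larger $m$ and $n$, the ultimate dependence on $\kappa$ is polylogarithmic. In section 3 we show that, for the general problem in high dimension, the exponent cannot be below $1/3$. We do not determine the optimal exponent. Randomization is essential, since deterministic methods need order $\sqrt\kappa$ cycles in high dimension even with unlimited storage [WoS16].

Several ingredients are borrowed. The convergence analysis uses SVRG [JoZ13], its use of fresh segments of a shuffled list [Sha16], randomized smoothing [DBW12], and inexact accelerated proximal iterations [SLB11], [LMH15], [FGK15]. The rounding schemes are forms of coding with side information [WyZ76]. One adapts correlated sampling [BrR14], [LiE18], and the other uses the syndrome construction of [DOR08]. The contribution here is the replay mechanism, which uses these codes to connect two cycles, and the rates that result.

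## 2. The replay methods.

We begin with the rounding schemes. Throughout the paper we use the following bound [Tko12]: if $v$ is uniform on the unit sphere of $\Re^d$ and $u$ is a fixed unit vector, then

$$\Pr(u'v\ge t)\le e^{-dt^2/2},\qquad t\ge0. \tag{3}$$

**LEMMA 2.1.** *Let $\rho>0$, $\ell\ge1$, and $a\in\{1,2\}$. There is a random map $R:\Re^n\to\Re^n$ with the following properties.*

*For every fixed $w$, the vector $z=w-R(w)$ has mean zero, has norm at most $\rho$, and has a distribution that does not depend on $w$.*

*For every integer $s\ge1$ there are a label, computed from $w$, and a decoder, which is given the label and a vector $\tilde w$. Both may read the random source. For fixed $w,\tilde w$, outside an event of probability $3e^{-\ell}$, the decoder either returns $R(w)$ or reports failure, and it returns $R(w)$ whenever*

$$s\,(\|\tilde w-w\|/\rho)^a\le1. \tag{4}$$

*For $a=2$ the label has $O(n/s+\ell)$ bits. For $a=1$ it has $O((n/s+\ell)\log P)$ bits, where $P$ is any prescribed prime larger than $n$, $e^\ell$, and $2\sqrt n\|w\|/\rho+4$. In this case the work is polynomial in $n$ and $\log P$.*

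*Proof.* Write $\delta=\tilde w-w$.

For $a=2$, take a Poisson process on $\Re^n\times[0,\infty)$ whose intensity is the reciprocal of the volume of a ball of radius $\rho$. Regard the last coordinate as time, and attach to each point an independent infinite string of fair bits. Let $R(w)$ be the location of the earliest point within distance $\rho$ of $w$. Then $z$ is uniform on the ball, and the time of this point is exponential with mean 1. The label consists of its first $b=\lceil 2n/s+5\ell\rceil$ bits.

The decoder examines the points with time at most $\ell$ and within distance

$$\rho_1=\rho\,(1+2/s+2\ell/n)^{1/2}$$

of $\tilde w$. It returns the location of the earliest one that carries the label, and it reports failure if there is none. Given the chosen point, the other points form a Poisson process on a subset of the original space. Hence the expected number of false matches is at most

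$$\ell(\rho_1/\rho)^n2^{-b}\le\ell e^{n/s+\ell}2^{-b}\le e^{-\ell}.$$

By (3), outside an event of probability $2e^{-\ell}$ the chosen point has time at most $\ell$ and $z'\delta\le\rho\|\delta\|\sqrt{2\ell/n}$. Then (4) gives

$$\|\tilde w-R(w)\|^2=\|z+\delta\|^2\le\rho^2+2\|\delta\|^2+2\ell\rho^2/n\le\rho_1^2,$$

so the chosen point is among those examined.

For $a=1$, let $R(w)$ be the nearest point of a uniformly shifted cubic lattice of mesh $\rho/\sqrt n$. Then $z$ is uniform on a centered cube. Let $k$ and $\tilde k$ be the integer coordinates of $R(w)$ and $R(\tilde w)$. The events $k_i\ne\tilde k_i$ are independent, and their probabilities sum to at most $n\|\delta\|/\rho$. Under (4), the number $X$ of these events satisfies $Ee^X\le e^{2n/s}$. Thus $X\le r:=\lceil2n/s+\ell\rceil$ except with probability $e^{-\ell}$.

The residues of $k$ modulo $P$ determine $k$. If $2r\ge n$, use them as the label. Otherwise use the sums $\sum_i i^jk_i \bmod P$ for $j=1,\dots,2r$, together with one uniformly random linear form in $k$ modulo $P$. A vector with at most $r$ nonzero entries is determined by these $2r$ sums and can be recovered from them in polynomial time [Mas69]. The decoder attempts to recover $k-\tilde k$ in this way and checks the candidate against the random linear form. A wrong candidate passes with probability $1/P$. □

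The method has three nested loops, which we call epochs, proximal calls, and stages. A stage has parameters $\lambda\in[\mu,L]$, $\rho>0$, and an error tolerance $\xi>0$. At its start, the blocks are placed in a uniformly random order, which is kept throughout the stage. With $z$ as in Lemma 2.1, define

$$\bar f(x)=Ef(x+z),\qquad \bar f^*=\min_x\bar f(x).$$

The function $\bar f$ is strongly convex with modulus $\mu$ and has an $L$-Lipschitz gradient. Let $[\,\cdot\,]$ denote rounding to the cubic grid of mesh $\xi/(4\sqrt n)$. This rounding changes a vector by at most $\xi/8$.

**An epoch** is given a center $y$, a weight $\nu\in[\lambda,L]$, and a starting point $u$. Put

$$\phi_i(x)=f_i(x)+\frac\nu2\|x-y\|^2,\qquad \bar\phi(x)=\bar f(x)+\frac\nu2\|x-y\|^2,$$

$$\alpha=\frac1{1000L},\qquad J=\Big\lceil\frac{10}{\alpha\nu}\Big\rceil .$$

One cycle is used to compute a grid vector $G$ that satisfies, conditionally on the past,

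$$E\|G-\nabla\bar\phi(u)\|^2\le\xi^2. \tag{5}$$

The rule for $G$, specified later, does not involve the order of the blocks.

The epoch then reserves the next $J$ blocks $i_0,\dots,i_{J-1}$ in the order that no earlier epoch of the stage has reserved. With fresh independent copies $R_t$ of $R$, and with $w_0=\tilde w_0=0$, let

$$w_{t+1}=w_t-\alpha\big[\nabla\phi_{i_t}\big(u+w_t-R_t(w_t)\big)\big], \tag{6}$$

$$\tilde w_{t+1}=\tilde w_t-\alpha\big[\nabla\phi_{i_t}\big(u+\tilde w_t-R_t(w_t)\big)\big]-\alpha G. \tag{7}$$

Write $\delta_t=\tilde w_t-w_t$. The output is $u^+=u+\delta_\tau$, where $\tau$ is independent and uniform on $\{0,\dots,J-1\}$.

We execute the first $\tau$ steps of (6)–(7) in segments of length $s$, with a possibly shorter last segment. Initially $s$ is the least power of 2 with $s\ge J$. At the start of a segment we save $w$ and $\tilde w$, and then use two cycles.

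- In the first cycle we run (6) over the segment and store the labels of the points $R_t(w_t)$.
- In the second cycle we run (7), decoding $R_t(w_t)$ from its label and $\tilde w_t$.

Gradients of blocks outside the segment are discarded. If a failure is reported, we restore the saved vectors, halve $s$, and try again with the same maps $R_t$. When $s=1$ no decoding is needed, because $w_t$ has been saved.

Suppose that none of the exceptional events of Lemma 2.1 occurs along the sequences (6)–(7), for any power of 2 up to the initial $s$. Then the procedure computes these sequences exactly, and $s$ is halved only when (4) is violated. The epoch therefore takes at most

$$C\Big(\log\kappa+\frac L\lambda\max_{t\le J}\big(\|\delta_t\|/\rho\big)^a\Big) \tag{8}$$

cycles. We analyze the exact recursions first and account for the exceptional events at the end.

**PROPOSITION 2.1.** *Suppose that* (5) *holds and that the total number $U$ of blocks reserved in the stage satisfies*

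$$U\le \frac{m\lambda}{16000L}. \tag{9}$$

*Let $D(x)=\bar\phi(x)-\min\bar\phi$. Then, conditionally on the history before the epoch,*

$$ED(u^+)\le\frac{D(u)}6+\frac{4\xi^2}\nu,\qquad E\max_{t\le J}\|\delta_t\|^2\le C\Big(\frac{D(u)}\nu+\frac{\xi^2}{\nu^2}\Big). \tag{10}$$

*Proof.* Let $p$ minimize $\bar\phi$, and put $\psi_t=u+\delta_t$ and $z_t=w_t-R_t(w_t)$. By Lemma 2.1, $z_t$ is independent of the past and of $i_t$. Subtracting (6) from (7) gives $\psi_{t+1}=\psi_t-\alpha h_t$, where

$$h_t=d_t+G+r_t,\qquad d_t=\nabla\phi_{i_t}(\psi_t+z_t)-\nabla\phi_{i_t}(u+z_t),\qquad\|r_t\|\le\xi .$$

Each $\phi_i$ is convex with a $2L$-Lipschitz gradient, so

$$\|\nabla\phi_i(x+z)-\nabla\phi_i(p+z)\|^2\le4L\big(\phi_i(x+z)-\phi_i(p+z)-\nabla\phi_i(p+z)'(x-p)\big).$$

The average of the right side over $z$ and a uniform index is $4LD(x)$. Put $B_t=D(\psi_t)+D(u)$. If $i_t$ were uniform on all blocks, $d_t$ would have mean $\nabla\bar\phi(\psi_t)-\nabla\bar\phi(u)$ and second moment at most $8LB_t$.

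In fact, given the past, $i_t$ is uniform on a set of at least $m-U$ blocks. Its density relative to the uniform distribution is at most 2 and has variance at most $2U/m$. Let $E_t$ denote conditional expectation before step $t$. Then $E_t\|d_t\|^2\le16LB_t$. By the Cauchy–Schwarz inequality and (9), the squared change in the mean of $d_t$ is at most $16LUB_t/m\le\nu B_t/1000$.

Write $E_th_t=\nabla\bar\phi(\psi_t)+b_t$. Using (5) and $\|\nabla\bar\phi(u)\|^2\le4LD(u)$, we obtain

$$E\|b_t\|^2\le\frac{3\nu}{1000}EB_t+6\xi^2,\qquad E\|h_t\|^2\le80L\,EB_t+8\xi^2 .$$

Consequently $N_t:=\alpha\|b_t\|^2/\nu+\alpha^2\|h_t\|^2$ satisfies

$$EN_t\le0.1\,\alpha EB_t+7\alpha\xi^2/\nu. \tag{11}$$

Strong convexity gives $(\psi_t-p)'\nabla\bar\phi(\psi_t)\ge D(\psi_t)+\frac\nu2\|\psi_t-p\|^2$. Hence

$$\|\psi_{t+1}-p\|^2\le\|\psi_t-p\|^2-2\alpha D(\psi_t)+N_t-2\alpha(\psi_t-p)'(h_t-E_th_t). \tag{12}$$

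Take expectations, sum, and use (11) and $\|u-p\|^2\le2D(u)/\nu$. The result is

$$1.9\,\alpha\sum_{t<J}ED(\psi_t)\le\frac{2D(u)}\nu+0.1\,\alpha JD(u)+\frac{7\alpha J\xi^2}\nu .$$

Since $10\le\alpha\nu J\le11$, this proves the first inequality in (10). Together with (11), it also shows that $\sum_tEN_t\le CW$, where $W=D(u)/\nu+\xi^2/\nu^2$.

Let $X=E\max_t\|\psi_t-p\|^2$, which is finite. Davis's inequality [Dav70] bounds the expected maximum absolute value of a martingale started at zero by a constant times the expected square root of the sum of its squared increments. Applying it to the last term of (12), and then the Cauchy–Schwarz inequality, gives

$$X\le CW+C\Big(X\sum_t\alpha^2E\|h_t\|^2\Big)^{1/2}\le CW+C\sqrt{XW}.$$

Thus $X\le CW$. Since $\|\delta_t\|\le\|\psi_t-p\|+\|\psi_0-p\|$, the second inequality follows. □

To describe the two outer loops, define

$$F(y)=\min_x\Big\{\bar f(x)+\frac\lambda2\|x-y\|^2\Big\},$$

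and let $p(y)$ attain the minimum. The function $F$ has the same minimizer $\bar x$ and the same minimum as $\bar f$. It is strongly convex with modulus $\mu/2$, and its gradient $\lambda(y-p(y))$ is $\lambda$-Lipschitz. Set

$$q=\sqrt{\mu/(4\lambda)},\qquad K=\lceil12/q\rceil,\qquad Q=\lceil\log_2\kappa\rceil+\lceil\log_3(200/q)\rceil .$$

**A proximal call** at $y$ starts from $u_0=y$ and performs $Q$ epochs with center $y$. Epoch $j$ has weight $\nu_j=\max\{\lambda,2^{-j}L\}$ and maps $u_j$ to $u_{j+1}$. The call returns $\hat p(y)=u_Q$.

**A stage** starts from $x^0=v^0=x$. For $k=0,\dots,K-1$, it sets

$$y^k=\frac{x^k+qv^k}{1+q},\qquad \hat g^k=\lambda\big(y^k-\hat p(y^k)\big),$$

$$x^{k+1}=y^k-\frac{\hat g^k}{2\lambda},\qquad v^{k+1}=(1-q)v^k+qy^k-\frac{2q}\mu\hat g^k. \tag{13}$$

The last two vectors are rounded to the grid of mesh $\alpha\xi/(4\sqrt n)$. The stage returns $x^+=\hat p(x^K)$. It reserves at most $CK(L/\lambda)\log\kappa$ blocks, so (9) holds if

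$$m\ge C(L/\lambda)^2\sqrt{\lambda/\mu}\,\log\kappa. \tag{14}$$

**PROPOSITION 2.2.** *Assume* (5) *and* (14), *and let $A=\bar f(x)-\bar f^*+\xi^2/\mu$. Then*

$$E\big(\bar f(x^+)-\bar f^*\big)\le\frac{\bar f(x)-\bar f^*}{100}+\frac{C\xi^2}\mu. \tag{15}$$

*The expected sum of the bounds* (8) *over the stage is at most*

$$CK\log^2\kappa+C\,\frac L\lambda\,K^{1-a/2}\Big(\frac A{\lambda\rho^2}\Big)^{a/2}\log\kappa. \tag{16}$$

*Proof.* Consider first a proximal call at $y$, and let $r=\|y-p(y)\|$. Denote by $D_j$ the function $D$ for weight $\nu_j$. For every weight at least $\lambda$, the minimizer of $\bar\phi$ is within distance $r$ of $y$. Therefore

$$D_0(y)\le Lr^2,\qquad D_{j+1}(u)\le D_j(u)+\tfrac12(\nu_j-\nu_{j+1})r^2\quad\forall\,u .$$

Put $W_j=ED_j(u_j)/\nu_j$. Then $W_0\le r^2$. By (10) and $\nu_j\le2\nu_{j+1}$,

$$W_{j+1}\le\frac{W_j}3+\frac{8\xi^2}{\lambda^2}+\frac{r^2}2,$$

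where the last term is absent once $\nu_j=\lambda$. It follows that

$$W_j\le r^2+\frac{12\xi^2}{\lambda^2}\quad\forall\,j,\qquad W_Q\le\frac{qr^2}{200}+\frac{12\xi^2}{\lambda^2}. \tag{17}$$

Let $g=\nabla F(y)$ and $\hat g=\lambda(y-\hat p(y))$, so that $\|g\|=\lambda r$. From (10) and (17),

$$E\|\hat g-g\|^2\le\frac q{100}\|g\|^2+24\xi^2,\qquad E\max_t\|\delta_t\|^2\le\frac{C(\|g\|^2+\xi^2)}{\lambda^2}. \tag{18}$$

The second bound holds for every epoch of the call.

Next consider (13), and define

$$V(x,v)=F(x)-\bar f^*+\frac\mu4\|v-\bar x\|^2 .$$

Drop the superscript $k$, and let $(x_e,v_e)$ be the result of one step with the exact gradient $g$ and no rounding. Smoothness gives $F(x_e)\le F(y)-3\|g\|^2/(8\lambda)$. Expanding the square and using $q(v-y)=y-x$ gives

$$\frac\mu4\|v_e-\bar x\|^2\le(1-q)\Big(\frac\mu4\|v-\bar x\|^2+g'(x-y)\Big)+q\Big(\frac\mu4\|y-\bar x\|^2+g'(\bar x-y)\Big)+\frac{\|g\|^2}{4\lambda}.$$

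Add these inequalities and use the strong convexity of $F$ to obtain

$$V(x_e,v_e)\le(1-q)V(x,v)-\frac{\|g\|^2}{8\lambda}.$$

Since $\|\nabla F\|^2\le2\lambda(F-\bar f^*)$, the function $(F-\bar f^*)^{1/2}$ is Lipschitz with constant $\sqrt{\lambda/2}$. Thus the gradient error and the rounding change $\sqrt V$ by at most $(\|\hat g-g\|+\xi)/\sqrt\lambda$. Write $V_k=V(x^k,v^k)$. The inequality $(s+t)^2\le(1+q/2)s^2+(1+2/q)t^2$, together with $q\le1/2$ and (18), yields

$$EV_{k+1}\le\Big(1-\frac q2\Big)EV_k-\frac{E\|\nabla F(y^k)\|^2}{16\lambda}+\frac{125\xi^2}{q\lambda}.$$

We have $V_0\le2(\bar f(x^0)-\bar f^*)$ and $q^2\lambda=\mu/4$. Hence

$$EV_K\le2e^{-6}\big(\bar f(x^0)-\bar f^*\big)+\frac{1000\xi^2}\mu,\qquad\sum_{k<K}E\|\nabla F(y^k)\|^2\le C\lambda A. \tag{19}$$

In the final call we have $\|\nabla F(x^K)\|^2\le2\lambda V_K$ and $\bar f(x^+)\le F(x^K)+D_Q(x^+)$. By (17),

$$E\big(\bar f(x^+)-\bar f^*\big)\le2EV_K+12\xi^2/\lambda .$$

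This proves (15), since $4e^{-6}<1/100$.

Finally, (18), (19), and $K\le C\lambda/\mu$ show that the quantities $E\max_t\|\delta_t\|^2$ sum to at most $CQA/\lambda$ over the $(K+1)Q$ epochs. Substitution in (8), with the Cauchy–Schwarz inequality when $a=1$, proves (16). □

We now obtain the main result. The bound $\sigma$ affects it only through the word length

$$\Lambda=\log\frac{2mn(\Delta_0+\sigma^2/\mu)}\epsilon .$$

**PROPOSITION 2.3.** *Let $0<\epsilon\le\Delta_0/2$. In each of the following cases there is a cyclic method that, for every problem* (1)–(2), *returns a point $x$ with $f(x)-f^*\le\epsilon$ with probability at least $2/3$.*

(a) *If $m\ge C\kappa$ and $n\ge\kappa^{1/5}$, the storage is $O(n\Lambda)$ bits and the number of cycles is*

$$O\big(\kappa^{2/5}\log^2\kappa\,\log(\Delta_0/\epsilon)\big).$$

(b) *Under the same conditions, the storage is $O(n\Lambda^2)$ bits, the number of arithmetic operations per step is polynomial in $n$ and $\Lambda$, and the number of cycles is*

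$$O\big(\kappa^{3/7}\log^2\kappa\,\log(\Delta_0/\epsilon)\big).$$

(c) *Suppose that $m\ge C\kappa^2\log\kappa$, $n\ge\kappa$, the Hessian of $f$ is Lipschitz with a known constant $M$, and $M^2\kappa^4\Delta_0\le\mu^3$. Then the storage and work are as in* (b), *and the number of cycles is*

$$O\big(\log^2\kappa\,\log(\Delta_0/\epsilon)\big).$$

*Proof.* Starting from 0, we run $\lceil\log_2(10\Delta_0/\epsilon)\rceil$ stages with $\Delta=\Delta_0,\Delta_0/2,\dots$. In each stage we take $\xi^2=4\beta\mu\Delta$, where $\beta\in(0,1)$ is a small universal constant. We show that an input with $E(f(x)-f^*)\le\Delta$ leads to an output with $E(f(x^+)-f^*)\le\Delta/2$.

For (a) and (b), take $\rho^2=\beta\Delta/L$. Convexity and smoothness give

$$f\le\bar f\le f+\beta\Delta/2. \tag{20}$$

In every epoch, attach to each block $i$ a fresh independent copy $\zeta_i$ of $z$, and let

$$G=\Big[\frac1m\sum_{i=1}^m\big[\nabla\phi_i(u+\zeta_i)\big]\Big]. \tag{21}$$

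Before rounding, this estimate is unbiased and has mean square error at most $L^2\rho^2/m\le\xi^2/4$. Thus (5) holds. Provided (14) holds, (15) and (20) give

$$E(f(x^+)-f^*)\le\Delta/100+C\beta\Delta\le\Delta/2$$

for small $\beta$. Also $EA\le C\Delta$.

In case (a), take $a=2$ and $\lambda=L\kappa^{-1/5}$. Condition (14) reads $m\ge C\kappa^{4/5}\log\kappa$, which follows from the hypothesis. The expectation of (16) is at most

$$C\sqrt{\lambda/\mu}\,\log^2\kappa+C(L/\lambda)^2\log\kappa=O(\kappa^{2/5}\log^2\kappa).$$

In case (b), take $a=1$ and $\lambda=L\kappa^{-1/7}$. Condition (14) reads $m\ge C\kappa^{5/7}\log\kappa$. The expectation of (16) is at most

$$CK\log^2\kappa+C(L/\lambda)^{3/2}\sqrt K\log\kappa=O(\kappa^{3/7}\log^2\kappa).$$

In case (c), take $a=1$, $\lambda=\mu$, and $\rho^2=\beta\kappa^2\Delta/\mu$, and use (21) with $\zeta_i=0$. Condition (14) is the hypothesis on $m$. Since $Ez=0$,

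$$\|\nabla\bar f(x)-\nabla f(x)\|\le M\rho^2/2\le\beta\sqrt{\mu\Delta}\qquad\forall\,x,$$

so (5) holds. If $x^*$ minimizes $f$, the same bound gives

$$f(x)-f^*\le\bar f(x)-\bar f^*+\beta\sqrt{\mu\Delta}\,\|x-x^*\|\le\bar f(x)-\bar f^*+\tfrac12(f(x)-f^*)+\beta^2\Delta .$$

This also holds with $f$ and $\bar f$ interchanged. Hence (15) gives $E(f(x^+)-f^*)\le\Delta/25+C\beta\Delta\le\Delta/2$. Here $K=24$, and the expectation of (16) is $O(\log^2\kappa)$.

It remains to account for storage and exceptional events. Apart from labels and counters, the method stores a bounded number of grid vectors. These are $x^k$, $v^k$, $u-y$, $G$, the running sum in (21), and the current and saved values of $w$ and $\tilde w$.

By the preceding estimates, all centers and evaluation points of the exact recursions have second moment at most $C\kappa^2\Delta_0/\mu$. Moreover,

$$\|\nabla\phi_i(x)\|\le\sigma+2L(\|x\|+\|y\|),$$

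and each accumulated sum has at most $m$ terms. Thus the integer coordinates of the stored vectors have second moments $e^{O(\Lambda)}$, and only $e^{O(\Lambda)}$ such coordinates are generated. By Markov's inequality, with probability at least $0.99$ they all fit in $O(\Lambda)$ bits. We abort if one does not. In the absence of overflow, a prime with $\log P=O(\Lambda)$ suffices in Lemma 2.1.

Take $\ell=C\Lambda$. Each $R_t$ is independent of $(w_t,\tilde w_t)$. A union bound over the steps and segment lengths therefore makes the total probability of the exceptional events at most $0.01$. The labels of a segment occupy $O(n+J\Lambda)$ bits when $a=2$ and $O(n\Lambda+J\Lambda^2)$ bits when $a=1$. In all three cases $J=O(n)$, which gives the stated storage.

Finally, allow the method ten times the bound on the expected total of (8), and let it idle if it finishes early. By Markov's inequality, this allowance is exceeded with probability at most $0.1$. The final error of the exact recursions exceeds $\epsilon$ with probability at most $0.1$. The four failure probabilities sum to less than $1/3$. □

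The proof also gives the following variations.

(1) Stages of different types can be combined. Under the hypotheses of (c), except for the one on $\Delta_0$, we can use stages of type (b) until $M^2\kappa^4\Delta\le\mu^3$ and stages of type (c) afterward. Thus (c) describes the ultimate rate from any starting point.

(2) In (a), one shuffle suffices for the whole run if also $m\ge C\kappa^{4/5}\log\kappa\,\log(\Delta_0/\epsilon)$. We simply let $U$ in (9) count the blocks reserved in all stages.

(3) If the blocks differ only by affine functions, no shuffle is needed, because $d_t$ does not depend on $i_t$.

## 3. A lower bound.

One might hope to obtain the rate in Proposition 2.3(c) without a condition on the Hessian. We show that this is impossible in high dimension, even when the blocks differ only by linear functions.

The construction combines a randomly rotated chain of the kind used in [NeY83], [WoS16] with a shielding term in the spirit of [BJL19]. The idea of forcing a method to acquire order $n$ bits about each hidden direction appears in [MeN25]. Storage lower bounds for a single nonsmooth function are given in [MSS22] and, more recently, [MNS26].

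**PROPOSITION 3.1.** *Let $\kappa\ge C$, $n\ge C\kappa^{4/3}\log(m\kappa)$, and $\sigma^2\ge mL\Delta_0$. Suppose that a cyclic method with storage $S$ and $N$ cycles achieves $f(x)-f^*\le\Delta_0/3$ with probability at least $2/3$ on every problem* (1)–(2) *whose blocks differ by linear functions. Then*

$$N\ge c\,\kappa^{1/3}\frac n{S+n}.$$

*Proof.* By rescaling $x$ and $f$, we may take $L=2$ and $\Delta_0=11$. Put

$$T=\Big\lfloor\Big(\frac\kappa{2\cdot180^2}\Big)^{1/3}\Big\rfloor,\qquad\eta=\frac1{180T^2},\qquad\mu_0=\frac1{180^2T^3}\ge\mu .$$

We may assume $T\ge2$ and $N\le T$.

*The problem.* Let $V=(v_1,\dots,v_T)$ be a uniformly random orthonormal system. Let $P_k$ be the projection onto the orthogonal complement of $v_1,\dots,v_k$. For $k=0,\dots,T$, define

$$r_k(x)=\max\{w'x:\ \|w\|\le1,\ |w'v_j|\le\eta\ \text{ for } j\le k\},$$

$$l_j(x)=-\frac{j+v_j'x/20}T,\qquad h_k(x)=\max\{r_k(x)-10,\ l_1(x),\dots,l_k(x)\},$$

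$$F_k(x)=\min_p\Big\{h_k(p)+\frac12\|x-p\|^2\Big\}+\frac{\mu_0}2\|x\|^2. \tag{22}$$

Each $h_k$ is convex and 1-Lipschitz, and $r_k(x)\ge\|P_kx\|$. The minimum in (22) lies between $h_k(x)-\frac12$ and $h_k(x)$. The function $F_k$ is $\mu_0$-strongly convex, has a 2-Lipschitz gradient, and depends only on $v_1,\dots,v_k$. Also

$$\|\nabla F_k(x)-\nabla F_{k-1}(x)\|\le2. \tag{23}$$

Let $g_1,\dots,g_m$ be independent of each other and of $V$, with the normal distribution $\gamma=\mathcal N(0,\tau^2I)$, where $\tau^2=m/(200^2n)$. The blocks are

$$f_i(x)=F_T(x)+g_i'x .$$

Let $\bar g$ be the average of the $g_i$. By Gaussian tail bounds and the condition on $n$, with probability at least $0.9$ we have

$$\|g_i\|\le\sqrt m/100\ \ \forall\,i,\qquad\|\bar g\|\le1/100,\qquad|\bar g'v_j|\le\eta/100\ \ \forall\,j. \tag{24}$$

On this event, $|\bar g'x|\le r_T(x)/100\le(h_T(x)+10)/100$. Since $h_T\ge-10$ and $f(0)\le0$, the bounds (2) hold. At $x^\circ=180T\sum_jv_j$ we have $h_T(x^\circ)\le-9$ and $\mu_0\|x^\circ\|^2=1$, so $f^*\le-8$.

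Call $x$ *$k$-typical* if $|v_j'x|\le\eta\|P_Tx\|$ for all $j>k$. Call it *$k$-aligned* if $|v_k'x|>\|P_kx\|$. If $x$ is $k$-typical for some $k<T$, then $h_T(x)\ge-2$. Indeed, use $r_T$ when $\|P_Tx\|\ge8$ and $l_T$ otherwise. Thus, on the event (24),

$$x\text{ is $k$-typical for some }k<T\quad\Longrightarrow\quad f(x)-f^*\ge5>\Delta_0/3. \tag{25}$$

*What a gradient reveals.* We claim that for $1\le k<T$,

$$x\text{ is $k$-typical and not $k$-aligned}\quad\Longrightarrow\quad\nabla F_T(x)=\nabla F_k(x). \tag{26}$$

Let $p$ attain the minimum in (22) for $F_k$. Then $x-p\in\partial h_k(p)$ and $\|x-p\|\le1$. The function $h_k$ is invariant under orthogonal maps that fix $v_1,\dots,v_k$. By uniqueness of $p$, the vector $P_kp$ is therefore a multiple of $P_kx$. Hence $|v_j'p|\le\eta\|P_kp\|$ for $j>k$.

Suppose that $l_j(p)>h_k(p)$ for some $j>k$. Comparison with $r_k(p)-10$ gives $\|P_kp\|<11$. Comparison with $l_k(p)$ then gives $v_k'p>20-11\eta>19$. Thus $v_k'x>18$ and $\|P_kx\|<12$, so $x$ is $k$-aligned, a contradiction. Since $r_T\le r_k$, we conclude that $h_T(p)\le h_k(p)$.

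Now $x-p$ is a convex combination of slopes of affine pieces of $h_k$ that are active at $p$. These are some of $l_1,\dots,l_k$ and at most one piece of $r_k-10$, with slope $w$. If the latter has positive weight, then $P_kw$ is a multiple of $P_kx$, so $|w'v_j|\le\eta$ also for $j>k$. All these pieces are therefore minorants of $h_T$, and their value at $p$ is $h_k(p)\ge h_T(p)$. It follows that $x-p\in\partial h_T(p)$, which proves (26).

*An auxiliary run.* Fix the random source of the method. Denote its stored string, index, and evaluation point at step $t$ by $Z_t$, $i_t$, and $x_t$, and let $x_{mN}$ be its output. Start a counter at $k_0=1$. Let $b_t=1$ if $k_t<T$ and $x_t$ is $k_t$-aligned, and let $b_t=0$ otherwise. Set $k_{t+1}=k_t+b_t$, and give the method the vector

$$y_t=\nabla F_{k_{t+1}}(x_t)+g_{i_t}.$$

The event $k_t=k$, and the values of $Z_t,x_t,b_t$ on that event, are determined by $v_1,\dots,v_k$ and the $g_i$. Given these, the remaining $v_j$ form a uniform orthonormal system in the range of $P_k$. By (3) and a union bound, with probability at least $0.9$,

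$$|v_j'x_t|\le\tfrac\eta2\|P_{k_t}x_t\|\qquad\forall\,t\le mN,\ j>k_t .$$

These inequalities imply $\|P_Tx_t\|\ge\frac12\|P_{k_t}x_t\|$, so every $x_t$ is $k_t$-typical. A $k$-typical point is also $(k+1)$-typical and is not $(k+1)$-aligned. By (26), the auxiliary run then coincides with the actual run.

*The information in a cycle.* All random variables below refer to the auxiliary run. We write $\mathrm{KL}$ for relative entropy, $I$ for mutual information, $H$ for entropy, and $\mathcal L$ for a conditional distribution. Define

$$\Gamma_t=E\,\mathrm{KL}\big(\mathcal L(g_{i_t}\mid V,Z_t,k_t)\,\|\,\gamma\big).$$

Consider a cycle starting at step $t_0$, and put $B=(V,Z_{t_0},k_{t_0})$. During the cycle, $(V,Z_t,k_t)$ is a function of $B$ and of the vectors $g_i$ used earlier in that cycle. By convexity of relative entropy and the chain rule, the sum of the $\Gamma_t$ over the cycle is at most

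$$E\,\mathrm{KL}\big(\mathcal L(g_{i_{t_0}},\dots,g_{i_{t_0+m-1}}\mid B)\,\|\,\gamma^m\big).$$

For fixed $B$, reading independent $\gamma$-distributed vectors in an adaptive order without repetition preserves the distribution $\gamma^m$. The data processing inequality therefore gives

$$\sum_{t=t_0}^{t_0+m-1}\Gamma_t\le I(g_1,\dots,g_m;Z_{t_0},k_{t_0}\mid V)\le S+\log T. \tag{27}$$

*The information needed for progress.* Put

$$A_t=(Z_t,k_t,v_1,\dots,v_{k_t-1}),\qquad\tilde A_t=(Z_t,k_t,k_{t+1},v_1,\dots,v_{k_{t+1}-1}).$$

Let $\Phi_t$ be the expected relative entropy of $\mathcal L(v_{k_t}\mid A_t)$ with respect to the uniform distribution on the unit sphere in the range of $P_{k_t-1}$. Define $\tilde\Phi_t$ in the same way from $v_{k_{t+1}}$ and $\tilde A_t$. Then $\Phi_0=0$.

Conditioning additionally on $b_t$ increases $\Phi_t$ by at most $H(b_t)$. If $b_t=1$, then $v_{k_t}$ makes an angle of less than $\pi/4$ with the line spanned by $P_{k_t-1}x_t$. This line is determined by $A_t$. By (3), the set of such unit vectors has measure at most $2e^{-n/8}\le e^{-n/10}$, so the conditional relative entropy on this event is at least $n/10$. On the same event, the next vector $v_{k_t+1}$ is uniform given $\tilde A_t$. Writing $\pi_t=\Pr(b_t=1)$, we obtain

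$$\tilde\Phi_t\le\Phi_t+H(b_t)-\frac n{10}\pi_t\le\Phi_t-\frac n{20}\pi_t+e^{-n/20}. \tag{28}$$

The last step uses $H(b_t)\le\theta\pi_t+\log(1+e^{-\theta})$ with $\theta=n/20$.

Since $A_{t+1}$ is a function of $(\tilde A_t,y_t)$,

$$\Phi_{t+1}\le\tilde\Phi_t+I(V;y_t\mid\tilde A_t). \tag{29}$$

The last term is at most the expected relative entropy of $\mathcal L(y_t\mid V,\tilde A_t)$ with respect to any distribution determined by $\tilde A_t$. We choose $\mathcal N(\nabla F_{k_{t+1}-1}(x_t),\tau^2I)$. For any random vector $g$ and fixed vector $d$,

$$\mathrm{KL}(\mathcal L(g+d)\|\gamma)=\mathrm{KL}(\mathcal L(g)\|\gamma)+\frac{2d'Eg+\|d\|^2}{2\tau^2}\le2\,\mathrm{KL}(\mathcal L(g)\|\gamma)+\frac{\|d\|^2}{\tau^2},$$

because $\mathrm{KL}(\mathcal L(g)\|\gamma)\ge\|Eg\|^2/(2\tau^2)$. Conditioning on $(V,\tilde A_t)$ is the same as conditioning on $(V,Z_t,k_t)$. Thus (23) gives

$$I(V;y_t\mid\tilde A_t)\le2\Gamma_t+4/\tau^2. \tag{30}$$

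Sum (28)–(30) over the $mN$ steps, and use (27), $\Phi_{mN}\ge0$, and the value of $\tau$. This yields

$$E(k_{mN}-1)=\sum_t\pi_t\le CN\,\frac{S+n}n .$$

If $N<cTn/(S+n)$ for a small enough $c$, Markov's inequality gives $\Pr(k_{mN}=T)\le0.1$. Then, with probability at least $0.7$, the event (24) holds, the two runs coincide, and (25) applies to the output. Averaging over the random source, we find an admissible problem on which the method fails with probability greater than $1/3$. This contradicts the hypothesis. Since $T\ge c\kappa^{1/3}$, the proposition follows. □

## 4. Implementation and open questions.

The word length $\Lambda$ remains logarithmic when $\sigma^2=mL\Delta_0$, so Propositions 2.3(a) and 3.1 apply to a common class of problems. On that class, with nearly linear storage and up to logarithmic factors, the optimal number of cycles lies between $\kappa^{1/3}$ and $\kappa^{2/5}$. Closing this gap remains open.

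Our results are complexity bounds. We have made no computational experiments, and the constants are large. The following cases indicate their scope.

(1) *A table is affordable, or a block can be evaluated twice in one visit.* The usual variance-reduced methods are then preferable. A replay cycle uses only a short segment of the data, and its purpose is to respect the limit of one evaluation per block per cycle.

(2) *The blocks are quadratic.* Example 1 applies, and no labels are needed.

(3) *Computation between evaluations is limited.* The Poisson scheme behind the exponent $2/5$ is not an efficient procedure. The lattice scheme needs only rounding and algebraic decoding. A polynomial-time scheme satisfying Lemma 2.1 with $a=2$ would give the exponent $2/5$ with polynomial work, with no change in the convergence analysis.

(4) *A new random order is imposed in every cycle.* The replay methods do not apply, because (6) and (7) must meet the blocks of a segment in the same order. The repeated order, which sustains the oscillation of LMS, is also what allows these methods to cancel it.

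## REFERENCES

[Ber97] D. P. Bertsekas, *A new class of incremental gradient methods for least squares problems*, SIAM J. Optim., 7 (1997), pp. 913–926.

[BHG07] D. Blatt, A. O. Hero, and H. Gauchman, *A convergent incremental gradient method with a constant step size*, SIAM J. Optim., 18 (2007), pp. 29–51.

[BJL19] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford, *Complexity of highly parallel non-smooth convex optimization*, in Advances in Neural Information Processing Systems 32, 2019.

[BrR14] M. Braverman and A. Rao, *Information equals amortized communication*, IEEE Trans. Inform. Theory, 60 (2014), pp. 6058–6069.

[Dav70] B. Davis, *On the integrability of the martingale square function*, Israel J. Math., 8 (1970), pp. 187–190.

[DBL14] A. Defazio, F. Bach, and S. Lacoste-Julien, *SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives*, in Advances in Neural Information Processing Systems 27, 2014.

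[DBW12] J. C. Duchi, P. L. Bartlett, and M. J. Wainwright, *Randomized smoothing for stochastic optimization*, SIAM J. Optim., 22 (2012), pp. 674–701.

[DOR08] Y. Dodis, R. Ostrovsky, L. Reyzin, and A. Smith, *Fuzzy extractors: How to generate strong keys from biometrics and other noisy data*, SIAM J. Comput., 38 (2008), pp. 97–139.

[FGK15] R. Frostig, R. Ge, S. M. Kakade, and A. Sidford, *Un-regularizing: Approximate proximal point and faster stochastic algorithms for empirical risk minimization*, in Proc. International Conference on Machine Learning, 2015.

[FrS12] M. P. Friedlander and M. Schmidt, *Hybrid deterministic-stochastic methods for data fitting*, SIAM J. Sci. Comput., 34 (2012), pp. A1380–A1405.

[JoZ13] R. Johnson and T. Zhang, *Accelerating stochastic gradient descent using predictive variance reduction*, in Advances in Neural Information Processing Systems 26, 2013.

[LiE18] C. T. Li and A. El Gamal, *Strong functional representation lemma and applications to coding theorems*, IEEE Trans. Inform. Theory, 64 (2018), pp. 6967–6978.

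[LMH15] H. Lin, J. Mairal, and Z. Harchaoui, *A universal catalyst for first-order optimization*, in Advances in Neural Information Processing Systems 28, 2015.

[LSB12] N. Le Roux, M. Schmidt, and F. Bach, *A stochastic gradient method with an exponential convergence rate for finite training sets*, in Advances in Neural Information Processing Systems 25, 2012.

[Luo91] Z. Q. Luo, *On the convergence of the LMS algorithm with adaptive learning rate for linear feedforward networks*, Neural Computation, 3 (1991), pp. 226–245.

[Mas69] J. L. Massey, *Shift-register synthesis and BCH decoding*, IEEE Trans. Inform. Theory, 15 (1969), pp. 122–127.

[MeN25] M. Menart and A. Nikolov, *On the gradient complexity of private optimization with private oracles*, arXiv:2511.13999, 2025.

[MNS26] M. Menart, A. Nikolov, and O. Shamir, *Stronger memory-query tradeoffs for convex optimization: The limitations of subquadratic memory*, arXiv:2607.24827, 2026.

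[MSR21] G. Malinovsky, A. Sailanbayev, and P. Richtárik, *Random reshuffling with variance reduction: New analysis and better rates*, arXiv:2104.09342, 2021.

[MSS22] A. Marsden, V. Sharan, A. Sidford, and G. Valiant, *Efficient convex optimization requires superlinear memory*, in Proc. Conference on Learning Theory, 2022.

[Nes04] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.

[NeY83] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[Sha16] O. Shamir, *Without-replacement sampling for stochastic gradient methods*, in Advances in Neural Information Processing Systems 29, 2016.

[SLB11] M. Schmidt, N. Le Roux, and F. Bach, *Convergence rates of inexact proximal-gradient methods for convex optimization*, in Advances in Neural Information Processing Systems 24, 2011.

[Tko12] T. Tkocz, *An upper bound for spherical caps*, Amer. Math. Monthly, 119 (2012), pp. 606–607.

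[WoS16] B. Woodworth and N. Srebro, *Tight complexity bounds for optimizing composite objectives*, in Advances in Neural Information Processing Systems 29, 2016.

[WyZ76] A. D. Wyner and J. Ziv, *The rate-distortion function for source coding with side information at the decoder*, IEEE Trans. Inform. Theory, 22 (1976), pp. 1–10.

[YYS17] B. Ying, K. Yuan, and A. H. Sayed, *Variance-reduced stochastic learning under random reshuffling*, arXiv:1708.01383, 2017.
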